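# Minimax Analysis of Norm-Induced Label Correlations in Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm regularizers that couple the weights of different labels are expected to help as shared structure does in multi-task learning, ideally dividing the required sample size by the number of labels $c$. We determine the largest saving, uniformly in $c$, for linear predictors with fixed thresholds under the 0–1 Hamming loss, when the norm is invariant under rotations of the features.

Suppose that some learner has worst-case excess risk $\varepsilon$ on the ball of radius $2\Lambda$ after $N$ examples. Then a first-order learner, which treats each label separately, has excess risk $O(\varepsilon)$ on the ball of radius $\Lambda$ after $O(N/\varepsilon)$ examples. This holds in the realizable setting, and in the agnostic setting if the feature dimension is at least $2N$.

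The factor $1/\varepsilon$ is optimal. For a mean-regularized class in high dimension with $\Lambda\ge2$, learners that read $k$ prespecified labels per prediction have minimax excess risk of order $\min\{1,\ 1/c+\Lambda/\sqrt n+(\Lambda^2/(kn))^{1/3}\}$ after $n$ examples. In a second, realizable example, the full factor $1/\varepsilon$ persists for $k$ up to order $\varepsilon c/\log^2c$.

## 1. Introduction

A multi-label learner predicts $c$ binary labels for each instance. First-order methods such as Binary Relevance train one classifier per label, while high-order methods train many labels together (Zhang & Zhou, 2014). A common way to tie the labels together is to constrain a norm of the weight matrix.

Zhang & Zhang (2024) analyze both approaches. They associate decoupled function classes with first-order label correlations, and norm constraints with high-order correlations. Their Corollary 3.14 states bounds for general norms and for Schatten norms. Their Discussion asks for lower bounds and suggests that suitable correlations should lead to the multi-task rate $1/\sqrt{nc}$, so that joint learning would save a factor $c$ in sample size.

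Comparing two upper bounds cannot establish such a saving. A coupling constraint makes the class smaller, and a first-order learner benefits from this too. The comparison has to be made on the same class, between the best unrestricted learner and the best first-order learner.

This paper makes that comparison for rotation-invariant regularizers, which include Schatten norms, the max-norm and quadratic multi-task regularizers. The main contributions are as follows.

- **A label-independent limit.** Up to constant factors in accuracy and radius, joint learning saves at most a factor $O(1/\varepsilon)$ under the 0–1 Hamming loss. The agnostic version requires sufficiently many features, and the statement fails without rotation invariance.
- **Examples attaining the limit.** For one high-dimensional class we find the minimax rate of every order $k$ up to absolute constants. Reading $k$ labels is worth $k$ times as many examples, until $k$ reaches $1/\varepsilon$. For another class, in the realizable setting, reading about $\varepsilon c/\log^2c$ labels still loses the whole factor.
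- **A limit on surrogate bounds.** In high dimension, no uniform convergence bound for the hinge or logistic Hamming loss can beat the guarantee of a first-order learner by more than $O(\sqrt{\log 2c})$. For Schatten norms the factor is constant.

Section 2 fixes the setting. Section 3 proves the limits, and Section 4 gives the examples. Sections 5–7 contain the comparison with earlier work, a discussion and the conclusion. Complete proofs are in the appendix.

## 2. Preliminaries

Throughout, $C$ denotes absolute constants, and $\asymp$ means equality up to absolute constant factors.

### 2.1. Multi-Label Learning

An instance is identified with its feature vector $x\in\mathbb R^d$, where $\|x\|\le1$. Its label vector is $y\in\{-1,+1\}^c$. Fix known thresholds $t\in\mathbb R^c$. A matrix $W=(w_1,\dots,w_c)\in\mathbb R^{d\times c}$ defines
$$h_W(x)=\operatorname{sgn}(W^\top x-t),\qquad \operatorname{sgn}(0)=+1 .$$
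The Hamming loss is $L_H(y,y')=\frac1c|\{j:y_j\ne y'_j\}|$, and the risk is $R(h)=\mathbb E\,L_H(h(x),y)$. No margin is assumed.

### 2.2. Norm Regularizers

A *regularizer* $\alpha$ is a norm on a linear subspace of $\mathbb R^{d\times c}$, extended by $+\infty$ outside that subspace. It defines the class $\mathcal H_\Lambda=\{h_W:\alpha(W)\le\Lambda\}$.

**Definition 2.1.** The regularizer is *rotation-invariant* if $\alpha(UW)=\alpha(W)$ for every orthogonal $U\in\mathbb R^{d\times d}$.

Every contraction is a convex combination of orthogonal matrices. Hence rotation invariance implies
$$\alpha(TW)\le\|T\|_{\rm op}\,\alpha(W)\qquad\text{for all }T\in\mathbb R^{d\times d}.\tag{1}$$

A label embedding $A\in\mathbb R^{r\times c}$ gives the *quadratic regularizer*
$$\|W\|_A=\min\{\|V\|_F:\ W=VA\},$$
which is rotation-invariant. Such regularizers arise from multi-task kernels (Evgeniou et al., 2005).

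### 2.3. Orders of Learners and Minimax Risks

**Definition 2.2.** A learner has *order $k$* if, before seeing data, it chooses sets $S_1,\dots,S_c\subseteq[c]$ with $j\in S_j$ and $|S_j|\le k$, possibly at random. Its prediction of label $j$ may use all instances, but only the training labels indexed by $S_j$.

Order $1$ is Binary Relevance with arbitrary base learners, and order $c$ is unrestricted. Learners may be randomized and improper, and they may know $\alpha$ and $\Lambda$. Define
$$\mathcal E^{(k)}_n(\Lambda)=\inf_{\text{order }k}\ \sup_P\Big[\mathbb E\,R(\hat h)-\inf_{h\in\mathcal H_\Lambda}R(h)\Big],$$
where $\hat h$ is trained on $n$ i.i.d. examples from $P$. In the *agnostic* setting $P$ is arbitrary. In the *realizable* setting $y=h(x)$ for some $h\in\mathcal H_\Lambda$.

## 3. Limits on the Benefit of Label Correlations

### 3.1. A Label-Independent Limit for the Hamming Loss

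Fix a rotation-invariant $\alpha$ and an integer $N\le d/2$. For $1\le D\le N$, put
$$\delta_D=\begin{cases}8\,(N/D)\;\mathcal E^{(c)}_N(2\Lambda)&\text{in the realizable setting},\\[2pt] 12\sqrt{N/D}\;\mathcal E^{(c)}_N(2\Lambda)&\text{in the agnostic setting}.\end{cases}$$
The first lemma is a lower bound for unrestricted learners, written as a stability property of the class.

**Lemma 3.1.** *Let $\alpha(W)\le\Lambda$. Let $p_1,\dots,p_D,u_1,\dots,u_D$ lie in the unit ball of a subspace of dimension at most $D$, with the $u_i$ pairwise orthogonal. Then*
$$\frac1D\sum_{i=1}^DL_H\big(h_W(p_i),h_W(p_i+u_i)\big)\le\delta_D .$$

*Proof Sketch.* Move the $u_i$ to unused coordinates. By (1), the class of radius $2\Lambda$ can switch each perturbation on or off independently. The labels of one example then reveal nothing about the other switches. □

We next define randomized binary classifiers that do not depend on $\alpha$. Draw $I$ uniformly from $\{0,\dots,D-1\}$, and let $\Pi$ project onto the span of $I$ i.i.d. instances. Choose a linear isometry $\iota$ from the range of $\Pi$ into $\mathbb R^{D-1}$, and set
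$$\psi(x)=(\iota\Pi x,1),\qquad g_\theta(x)=\operatorname{sgn}\langle\theta,\psi(x)\rangle\quad(\theta\in\mathbb R^D).$$
For a center $b$ with $\|b\|\le\sqrt{10}$, let $Q_b$ be uniform on the ball of radius $1/\sqrt2$ around $b$.

**Lemma 3.2.** *For every instance distribution and every $W$ with $\alpha(W)\le\Lambda$, there are centers $b_1,\dots,b_c$, depending on $\Pi$, such that*
$$\frac1c\sum_{j=1}^c\ \Pr_{\Pi,\ x,\ \theta\sim Q_{b_j}}\big[g_\theta(x)\ne h_W(x)_j\big]\le2\delta_D .$$

*Proof Sketch.* Applying Lemma 3.1 to Gram–Schmidt residuals shows that the projection changes few labels. Applying it to a random orthogonal frame shows that few projected scores lie near their thresholds. □

**Theorem 3.3.** *Let $\alpha$ be rotation-invariant, and let $c,t,\Lambda,n,N$ be arbitrary. In the realizable setting, and in the agnostic setting if $d\ge2N$,*
$$\mathcal E^{(1)}_n(\Lambda)\le C\Big(\mathcal E^{(c)}_N(2\Lambda)+\frac Nn\Big).$$
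*The first-order learner does not need to know $\alpha$ or $\Lambda$.*

*Proof Sketch.* Every $Q_b$ has Kullback–Leibler divergence $O(D)$ from a common prior. A PAC-Bayes inequality for each label, together with Lemma 3.2, settles the realizable case. The agnostic case chains this inequality over $D=1,2,4,\dots$ □

*Remark 3.4.* If $N$ examples suffice for unrestricted learning to accuracy $\varepsilon$ at radius $2\Lambda$, then $\lceil N/\varepsilon\rceil$ suffice for first-order learning to accuracy $2C\varepsilon$ at radius $\Lambda$. In this sense the multi-task saving of a factor $c$ cannot continue beyond $c\asymp1/\varepsilon$.

The invariance assumption cannot be dropped.

**Proposition 3.5.** *For $0<\varepsilon<1$, $d\ge2$ and $c\ge Cd/\varepsilon^2$, there is a regularizer with the following property. For $t=0$ and all $\Lambda>0$, in the realizable setting,*
$$\mathcal E_n^{(c)}(\Lambda)\le\varepsilon+\frac1{n+1}\ \text{ for all }n,\qquad \mathcal E^{(1)}_n(\Lambda)\ge\frac14\ \text{ for }n\le d/2 .$$

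### 3.2. A Limit for Surrogate Generalization Bounds

Let $\ell$ be the hinge or logistic loss. Write $R_\ell(W)=\mathbb E\frac1c\sum_j\ell(y_j\langle w_j,x\rangle)$, and let $\widehat R_\ell$ be its empirical version. Define
$$\Gamma=\sup\Big\{\frac1{c\sqrt n}\sum_{j=1}^c\|w_j\|:\ \alpha(W)\le\Lambda,\ \operatorname{rank}W\le n\Big\}.$$

**Proposition 3.6.** *Let $\alpha$ be rotation-invariant and $d\ge2n$.*

1. *For some distribution, $\mathbb E\sup_{\alpha(W)\le\Lambda}[R_\ell(W)-\widehat R_\ell(W)]\ge\Gamma/5$.*
2. *Some first-order learner has expected excess $R_\ell$-risk at most $C\Gamma\sqrt{\log2c}$ for every distribution.*

*For the Schatten-$p$ norm, $\Gamma=\Lambda\min\{n,c\}^{\max\{0,\,1/2-1/p\}}/\sqrt{nc}$, and the bound in part 2 improves to $2\Gamma$.*

*Remark 3.7.* Thus the trace-norm ball has surrogate excess risk $O(\Lambda/\sqrt{nc})$, but separate gradient descent on each label already achieves this. Sharpening a uniform bound of the kind in Corollary 3.14 of Zhang & Zhang (2024) cannot reveal a polynomial advantage of joint learning for these losses in high dimension. The next section finds such an advantage for the 0–1 loss.

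## 4. Examples Attaining the Limit

### 4.1. Unrestricted Learning with Quadratic Regularizers

For $\alpha=\|\cdot\|_A$, put $Y(z)=\operatorname{sgn}(A^\top z-t)$ and
$$\omega_B(\rho)=\sup\{L_H(Y(z),Y(z')):\ \|z\|,\|z'\|\le B,\ \|z-z'\|\le\rho\}.$$
This is the largest fraction of labels that change along a segment of length $\rho$ in the embedding ball of radius $B$.

**Theorem 4.1.** *Let $\alpha=\|\cdot\|_A$ and $d>n$. In the realizable setting,*
$$\tfrac18\,\omega_{\Lambda/2}\Big(\frac{\Lambda}{2\sqrt n}\Big)\le\mathcal E_n^{(c)}(\Lambda)\le2\,\omega_\Lambda\Big(\frac\Lambda{\sqrt n}\Big).$$

*Proof Sketch.* The lower bound repeats one segment in $n$ orthogonal directions. The upper bound projects the current weights onto the constraints imposed by each new example. □

### 4.2. Exact Rates for Every Order

Take equally spaced thresholds and the mean regularizer of Evgeniou & Pontil (2004):
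$$t_j=\frac jc-\frac12,\qquad \alpha(W)^2=\|\bar w\|^2+\mu^2\sum_j\|w_j-\bar w\|^2,\qquad\bar w=\frac1c\sum_jw_j .$$

**Theorem 4.2.** *Let $2\le\Lambda\le\mu/c$, $1\le k\le c$ and $d>4n$. For this class, in both the realizable and the agnostic setting,*
$$\mathcal E_n^{(k)}(\Lambda)\asymp\min\Big\{1,\ \frac1c+\frac\Lambda{\sqrt n}+\Big(\frac{\Lambda^2}{kn}\Big)^{1/3}\Big\}.$$

*Proof Sketch.* The shared weight vector can hide about $\Lambda^2/\rho^2$ signs, each shifting some scores by $\rho$. A given label reveals a sign only when the score is within $\rho$ of its threshold. An order-$k$ learner therefore sees about $nk\rho$ informative examples, which leads to $\rho^3\asymp\Lambda^2/(kn)$. For the upper bound, we learn blocks of equally spaced labels and chain over Gaussian smoothings of their loss. □

*Remark 4.3.* For small $\varepsilon$, $c\ge C/\varepsilon$ and $d\ge C\Lambda^2/\varepsilon^3$, the sample complexity of order $k$ is
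$$\asymp\ \frac{\Lambda^2}{\varepsilon^2}\max\Big\{1,\frac1{k\varepsilon}\Big\}.$$
First-order learning needs $\Lambda^2/\varepsilon^3$ examples, and unrestricted learning needs $\Lambda^2/\varepsilon^2$. Taking $\mu\ge2c\Lambda$ shows that the factor $1/\varepsilon$ in Remark 3.4 is optimal. When $c\asymp1/\varepsilon$, the saving is the full multi-task factor $c$.

### 4.3. A Class That Requires High Order

In the previous example every additional label helps. The next example shows that no fixed order avoids the factor $1/\varepsilon$ in general.

**Theorem 4.4.** *For all $1\le k\le c$, there are an embedding $A$ and thresholds $t$ with the following property. For $\alpha=\|\cdot\|_A$, $\Lambda\ge2$ and $d>4n$, in the realizable setting,*
$$\mathcal E^{(c)}_n(\Lambda)\le\frac{4\Lambda}{\sqrt n}+\frac{Ck\log^2(2c)}c,\qquad\mathcal E^{(k)}_n(\Lambda)\ge\frac1{640}\min\Big\{1,\Big(\frac{\Lambda^2}n\Big)^{1/3}\Big\}.$$

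*Proof Sketch.* Use a random embedding in dimension $O(k\log2c)$. Short segments change few labels, so Theorem 4.1 gives the upper bound. Any $k$ embedding vectors are well conditioned, so one score can be changed while the other $k-1$ stay fixed. □

## 5. Comparison with Related Work

**Multi-label bounds.** Yu et al. (2014), Lei et al. (2019) and Zhang & Zhang (2024) study uniform convergence for norm-constrained vector-valued predictors. The Frobenius and trace-norm cases of Proposition 3.6 are close to the analysis of Yu et al. Reeve & Kabán (2020) give upper and minimax lower bounds for multi-output prediction. These works do not lower-bound the risk of first-order learners relative to unrestricted ones.

Dembczyński et al. (2012) explain that label marginals determine the Bayes predictor for the Hamming loss. Raman et al. (2024) show that, for fixed $c$, a class is learnable exactly when each coordinate class is. Theorem 3.3 is a quantitative counterpart for rotation-invariant classes, and it has no dependence on $c$. To our knowledge, this inequality and the matching separations are new.

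**Multi-task gains.** The gains in Baxter (2000) use separate samples for the tasks. Those in Negahban & Wainwright (2011) use assumptions on the design and the noise. Here all labels share one sample, and all upper bounds are distribution-free.

**Sources of ideas.**

- Projection onto the span of a random sample comes from Balcan et al. (2006), who assume a margin. We derive the needed stability from learnability.
- Rotation invariance, there of algorithms, was used for lower bounds by Ng (2004).
- Weight perturbation and chained PAC-Bayes bounds follow Langford & Shawe-Taylor (2002) and Audibert & Bousquet (2007).
- The class in Section 4.2 is essentially the ordinal model of Crammer & Singer (2001). Its first-order treatment is the reduction of Frank & Hall (2001), and learning disjoint label blocks appears in Tsoumakas et al. (2011).
- The projection learner follows Crammer et al. (2006).
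- The random constructions are related to hyperplane tessellations (Plan & Vershynin, 2014).

## 6. Discussion

The results have several restrictions. Theorem 3.3 compares the radii $\Lambda$ and $2\Lambda$, and it assumes known thresholds. The sets $S_j$ are chosen before the data arrive. A method that combines all pairwise classifiers has order $c$ in our sense. The learners in Theorems 3.3 and 4.2 minimize nonconvex objectives, and we make no efficiency claim for them.

Our separating examples use regularizers that encode a known label structure. We exhibit no gain for Schatten norms. We also leave open the worst-case cost of order $k$ when $k$ exceeds $\varepsilon c/\log^2c$.

## 7. Conclusion

For rotation-invariant regularizers in high dimension, the largest saving from joint learning under the 0–1 Hamming loss is a factor $\Theta(1/\varepsilon)$, up to constant changes in accuracy and radius. With enough labels, correlations can improve the rate from $n^{-1/3}$ to $n^{-1/2}$. Adding further labels cannot increase the saving indefinitely.

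## A. Appendix Outline

Appendix B collects standard tools. Appendix C proves the results of Section 3, and Appendix D proves those of Section 4.

## B. Preliminaries

We write $P$ and $P_n$ for population and empirical averages, and $Q\varphi$ for the average of $\varphi$ over $\theta\sim Q$. The first lemma is a PAC-Bayes inequality in the style of Catoni (2007).

**Lemma B.1.** *Let $|\varphi(\theta,z)|\le M$, let $Q^0$ be a fixed prior, and let $0<\lambda\le1$. Then*
$$\mathbb E\sup_{Q:\ \mathrm{KL}(Q\|Q^0)\le K}\big[(P-P_n)Q\varphi-\lambda P_nQ|\varphi|\big]\le\frac{4MK}{\lambda n}.$$

*Proof.* By scaling, take $M=1$. Put $\beta=\lambda/4$, $X=\varphi(\theta,z)$ and $Y=\beta(X+\lambda|X|)$. Then $|Y|\le1/2$ and $Y^2\le\beta\lambda|X|$, so
$$e^{-Y}\le1-Y+Y^2\le1-\beta X .$$
It follows that $G(\theta)=(P-P_n)\varphi-\lambda P_n|\varphi|$ satisfies $\mathbb Ee^{n\beta G(\theta)}\le1$. The Donsker–Varadhan inequality gives $n\beta\,QG\le K+\log Q^0e^{n\beta G}$ for all admissible $Q$. By Jensen's inequality, the logarithm has nonpositive expectation. □

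A *cube of size $D$* in $\mathcal H_B$ consists of instances $\bar x_i$ and label vectors $y_i^0,y_i^1$, $i\in[D]$, such that every $\sigma\in\{0,1\}^D$ has some $h_\sigma\in\mathcal H_B$ with $h_\sigma(\bar x_i)=y_i^{\sigma_i}$ for all $i$. Its *width* is $\phi=\frac1D\sum_iL_H(y_i^0,y_i^1)$. The next lemma is Assouad's argument.

**Lemma B.2.** *Suppose that $\mathcal H_B$ has a cube of size $D\le N$ and width $\phi$. Then $\mathcal E_N^{(c)}(B)\ge D\phi/(8N)$ in the realizable setting, and $\mathcal E_N^{(c)}(B)\ge\sqrt{D/N}\,\phi/12$ in the agnostic setting.*

*Proof.* Draw $\sigma$ uniformly. We may reveal the index of each instance to the learner.

In the realizable case, give each index mass $1/(2N)$, put the remaining mass at $x=0$, and label by $h_\sigma$. Index $i$ is absent from the sample with probability at least $1/2$. In that event, each label on which $y_i^0$ and $y_i^1$ differ is predicted wrongly with probability $1/2$. Summing over $i$ gives the first bound.

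In the agnostic case, let $i$ be uniform and $\beta=\frac13\sqrt{D/N}$. Output $y_i^{\sigma_i}$ with probability $(1+\beta)/2$, and $y_i^{1-\sigma_i}$ otherwise. Disagreeing with $h_\sigma$ on a label costs $\beta$ if $y_i^0$ and $y_i^1$ differ there, and costs $1$ otherwise. Changing $\sigma_i$ changes the law of the sample by KL divergence at most
$$\frac ND\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3N\beta^2}{D}=\frac13 .$$
By Pinsker's inequality, every test for $\sigma_i$ errs with probability at least $1/4$. The excess risk is therefore at least $\beta\phi/4$. □

Finally, let $\theta$ be uniform on the unit sphere of $\mathbb R^r$. Then $\mathbb E\langle a,\theta\rangle^2=\|a\|^2/r$ and $\mathbb E\langle a,\theta\rangle^4\le3\|a\|^4/r^2$. Hölder's inequality gives
$$\mathbb E|\langle a,\theta\rangle|\ge\|a\|/\sqrt{3r}.\tag{2}$$

## C. Limits on the Benefit of Label Correlations

### C.1. Proof of Lemma 3.1

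Let $E$ be the given subspace. Since $d\ge2D$, there is a linear isometry $J:E\to E^\perp$. Put $\bar x_i=(p_i+Ju_i)/\sqrt2$, so that $\|\bar x_i\|\le1$.

For $\sigma\in\{0,1\}^D$, let $\Pi^\sigma$ project onto the span of $\{u_i:\sigma_i=1\}$. Define
$$T_\sigma(p+Ju)=\sqrt2\,(p+\Pi^\sigma u)\qquad(p,u\in E),$$
and let $T_\sigma$ vanish on $(E\oplus JE)^\perp$. Then $\|T_\sigma\|_{\rm op}\le2$. Orthogonality of the $u_i$ gives $T_\sigma\bar x_i=p_i+\sigma_iu_i$.

By (1), $W_\sigma=T_\sigma^\top W$ satisfies $\alpha(W_\sigma)\le2\Lambda$. Moreover, $h_{W_\sigma}(\bar x_i)=h_W(p_i+\sigma_iu_i)$. This is a cube in $\mathcal H_{2\Lambda}$, and Lemma B.2 bounds its width by $\delta_D$. □

### C.2. Proof of Lemma 3.2

**Step 1: projection.** Let $x_1,\dots,x_D$ be i.i.d., and let $\Pi_i$ project onto the span of the first $i$ of them. The residuals $u_i=x_i-\Pi_{i-1}x_i$ are pairwise orthogonal. Apply Lemma 3.1 with $p_i=\Pi_{i-1}x_i$ and take expectations. Since $x_i$ is independent of $\Pi_{i-1}$,
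$$\mathbb E_{\Pi,x}\,L_H(h_W(\Pi x),h_W(x))\le\delta_D .\tag{3}$$

**Step 2: perturbing the instance.** Fix $\Pi$ and $x$. Put $v_j=\Pi w_j$ and $m_j=\langle v_j,x\rangle-t_j$, so that $h_W(\Pi x)_j=\operatorname{sgn}m_j$.

Choose a $D$-dimensional subspace containing the range of $\Pi$, and let $\zeta$ be uniform in its unit ball. Take a uniformly random orthonormal basis of this subspace, and multiply it by an independent radius distributed as $\|\zeta\|$. This gives pairwise orthogonal vectors $u_1,\dots,u_D$, each distributed as $\zeta$.

By (1), $\alpha(\Pi W)\le\Lambda$. Apply Lemma 3.1 to $\Pi W$ with all $p_i=\Pi x$, and take expectations. Writing $\zeta_1$ for one coordinate of $\zeta$, we obtain
$$\frac1c\sum_j\Pr\big[\operatorname{sgn}(m_j+\|v_j\|\zeta_1)\ne\operatorname{sgn}m_j\big]\le\delta_D .\tag{4}$$

**Step 3: perturbing the weights.** If $v_j\ne0$ and $|t_j|\le3\|v_j\|$, take $b_j=(\iota v_j,-t_j)/\|v_j\|$. For $\theta\sim Q_{b_j}$, the variable $\|v_j\|\langle\theta,\psi(x)\rangle$ has the law of
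$$m_j+\frac{\|\psi(x)\|}{\sqrt2}\,\|v_j\|\zeta_1 .$$
Since $\|\psi(x)\|\le\sqrt2$, the probability that its sign differs from $\operatorname{sgn}m_j$ is at most the $j$-th probability in (4).

Otherwise, $\operatorname{sgn}m_j=\operatorname{sgn}(-t_j)$ for all $x$. Take $b_j=(0,3\operatorname{sgn}(-t_j))$. The perturbation changes the score by at most $1$, so it never changes the sign.

Combining these cases with (3) proves the lemma. □

### C.3. Proof of Theorem 3.3

We may assume $N\le n/2$, since excess risks are at most $1$.

A binary class of VC dimension $v$ has a realizable learner with expected error at most $v/(n+1)$ (Haussler et al., 1994). If $d<2N$, applying this to halfspaces for each label proves the realizable claim. From now on, let $d\ge2N$.

Use the first $N$ instances to construct the projections. Let $\widehat P$ be the empirical measure of the remaining examples, of which there are at least $n/2$. Let $Q^0$ be uniform on the ball of radius $4$ in $\mathbb R^D$. Every $Q_b$ is supported in this ball, and
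$$\mathrm{KL}(Q_b\|Q^0)=D\log(4\sqrt2)\le2D .$$
We apply Lemma B.1 conditionally on the projections.

**Realizable setting.** Take $D=N$ and $\varphi=\mathbf 1[g_\theta(x)\ne y_j]$. For label $j$, choose $\hat b$ to minimize $\widehat PQ_b\varphi$, and predict with $\theta\sim Q_{\hat b}$. Lemma B.1 with $\lambda=1$ gives
$$\mathbb E\,PQ_{\hat b}\varphi\le2\,\mathbb E\,\widehat PQ_{\hat b}\varphi+\frac{16N}n\le2\,\mathbb E\,PQ_{b_j}\varphi+\frac{16N}n .$$
Averaging over $j$ and using Lemma 3.2 bounds the risk by $32\,\mathcal E_N^{(c)}(2\Lambda)+16N/n$.

**Agnostic setting.** Let $2^L\le N<2^{L+1}$. Construct the randomized classifiers at each level $\nu=0,\dots,L$, with $D=2^\nu$. Fix a label $j$. At level $0$ we have $\Pi=0$. Fix its center to be the one from Lemma 3.2, which predicts the known constant $\operatorname{sgn}(-t_j)$.

A *chain* is a choice of centers at levels $1,\dots,L$. Given a chain, draw classifiers $g_0,\dots,g_L$ independently from the corresponding distributions. Let $Q_\nu$ be the law of the parameters of $(g_\nu,g_{\nu-1})$, and set
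$$\varphi_\nu=\mathbf 1[g_\nu(x)\ne y_j]-\mathbf 1[g_{\nu-1}(x)\ne y_j],\qquad\lambda_\nu=(2^\nu/N)^{3/4}.$$
The learner chooses a chain minimizing
$$F=\sum_{\nu=1}^L\big(\widehat PQ_\nu\varphi_\nu+\lambda_\nu\widehat PQ_\nu|\varphi_\nu|\big)$$
and predicts with $g_L$.

Write $R_j$ for the error on label $j$. The divergence of $Q_\nu$ from the product prior is at most $3\cdot2^\nu$. Telescoping and Lemma B.1 give
$$\mathbb E\,R_j(g_L)\le R_j(g_0)+\mathbb E\min F+\sum_{\nu=1}^L\frac{24\cdot2^\nu}{\lambda_\nu n}.$$

Fix $W$ with $\alpha(W)\le\Lambda$, and evaluate $F$ at the chain supplied by Lemma 3.2. This chain is independent of $\widehat P$. Let $e_{j,\nu}$ be its probability of disagreeing with $h_W(x)_j$ at level $\nu$. Then
$$R_j(g_0)+\mathbb E\min F\le R_j(h_W)+e_{j,L}+\sum_{\nu=1}^L\lambda_\nu(e_{j,\nu}+e_{j,\nu-1}).$$
The average of $e_{j,\nu}$ over $j$ is at most $24\sqrt{N/2^\nu}\,\mathcal E_N^{(c)}(2\Lambda)$. The excess risk over $h_W$ is therefore at most
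$$C\Big(\mathcal E_N^{(c)}(2\Lambda)+\frac Nn\Big)\Big(1+\sum_{\nu=1}^L(2^\nu/N)^{1/4}\Big).$$
The last sum is geometric and bounded by an absolute constant. □

### C.4. Proof of Proposition 3.5

Let $U_1,\dots,U_c$ be independent, uniformly random orthogonal matrices. On matrices of the form $W(\theta)=(U_1\theta,\dots,U_c\theta)$, define $\alpha(W(\theta))=\|\theta\|$. For $x\ne0$, the probability
$$p(\theta,\theta')=\Pr_U\big[\operatorname{sgn}\langle U\theta,x\rangle\ne\operatorname{sgn}\langle U\theta',x\rangle\big]$$
does not depend on $x$.

These events are determined by the signs of two quadratic polynomials in the $3d$ parameters $(x,\theta,\theta')$. They therefore form a class of VC dimension $O(d)$ (Goldberg & Jerrum, 1995). The expected uniform deviation of their empirical frequencies is $O(\sqrt{d/c})$ (Boucheron et al., 2005). So we can fix matrices for which
$$\big|L_H(h_{W(\theta)}(x),h_{W(\theta')}(x))-p(\theta,\theta')\big|\le\varepsilon/2\qquad\text{for all }x\ne0,\ \theta,\ \theta'.$$

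Two hypotheses that agree at one nonzero instance then differ by at most $\varepsilon$ everywhere. The probability that the test instance is nonzero while all training instances are zero is at most $1/(n+1)$. Any consistent learner thus satisfies the upper bound.

For the lower bound, draw $\theta$ uniformly from the sphere of radius $\Lambda$, and draw $x$ uniformly from the standard basis. For each $j$, the coordinate signs of $U_j\theta$ are independent and uniform. If $n\le d/2$, the test instance is unseen with probability at least $1/2$. A first-order learner then errs with probability $1/2$. □

### C.5. Proof of Proposition 3.6

The case $\Gamma=0$ is trivial, so assume $\Gamma>0$.

**Part 1.** Take $W$ attaining $\Gamma$, and rotate it so that only its first $2n$ rows can be nonzero. Apply a random rotation of these $2n$ coordinates. By (2), some rotation gives
$$\sum_{i,j}|W_{ij}|\ge\frac{2n}{\sqrt{6n}}\sum_j\|w_j\|.$$
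Let $P$ be uniform on the examples $(e_i,\operatorname{sgn}(W^\top e_i))$, $i\le2n$.

Multiplying each row $i$ by $\sigma_i\in\{\pm1\}$ preserves $\alpha$. It makes the loss of example $i$ equal to $\bar\ell_i-\sigma_i\Delta_i/2$, with $\bar\ell_i$ and $\Delta_i$ independent of $\sigma$. Both losses satisfy $\ell(-u)-\ell(u)\ge u$ for $u\ge0$, so $\Delta_i\ge\frac1c\sum_j|W_{ij}|$.

The terms $\bar\ell_i$ contribute zero to the deviation in expectation. Each empirical frequency is a multiple of $1/n$, so it differs from $1/(2n)$ by at least $1/(2n)$. Optimizing the signs gives expected deviation at least
$$\frac1{4n}\sum_i\Delta_i\ge\frac{\Gamma}{2\sqrt6}\ge\frac\Gamma5 .$$

**Part 2.** Fix $W$ with $\alpha(W)\le\Lambda$. The residuals of $n$ i.i.d. instances, defined as in C.2, satisfy $\sum_i|\langle w_j,u_i\rangle|\le\sqrt n\,\|\Pi_nw_j\|$. The matrix $\Pi_nW$ is admissible in the definition of $\Gamma$. Averaging over $i$, $j$ and the instances shows that some fixed projection $\Pi$ of rank less than $n$ satisfies
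$$\frac1c\sum_j\mathbb E|\langle w_j,x-\Pi x\rangle|\le\Gamma .$$
Since $\ell$ is $1$-Lipschitz, $R_\ell(\Pi W)\le R_\ell(W)+\Gamma$. The vectors $v_j=\Pi w_j$ also satisfy $\sum_j\|v_j\|\le c\sqrt n\,\Gamma$.

For any $\eta>0$, McMahan & Orabona (2014) give an online algorithm for $n$ convex $1$-Lipschitz losses whose regret against every $v$ is at most
$$C\eta+C\|v\|\sqrt{n\log(2+\sqrt n\,\|v\|/\eta)} .$$
Run it separately on each label with $\eta=n\Gamma$, and average the iterates. For $v=v_j$, the logarithm is at most $\log(2+c)$. Dividing by $n$ and averaging over $j$ proves part 2.

**Schatten norms.** The largest Frobenius norm of an admissible matrix of rank at most $n$ is $\Phi=\Lambda\min\{n,c\}^{\max\{0,1/2-1/p\}}$. A rotation on the right can equalize the column norms, so $\Gamma=\Phi/\sqrt{nc}$. Averaged stochastic gradient descent on each label, started at $0$ with step $\eta$, has excess risk over $\Pi W$ at most $\Phi^2/(2\eta nc)+\eta/2$. For $\eta=\Gamma$ this equals $\Gamma$, so the total excess risk is at most $2\Gamma$. □

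## D. Examples Attaining the Limit

Here $e_0,e_1,\dots$ denote orthonormal vectors in $\mathbb R^d$.

### D.1. Proof of Theorem 4.1

**Lower bound.** Take $\|z\|\le\Lambda/2$ and $\|z'-z\|\le\Lambda/(2\sqrt n)$. For $i\in[n]$ and $\sigma\in\{0,1\}^n$, set
$$\bar x_i=\frac{e_0+e_i}{\sqrt2},\qquad V_\sigma=\sqrt2\Big(e_0z^\top+\sum_i\sigma_ie_i(z'-z)^\top\Big).$$
Then $\|V_\sigma\|_F\le\Lambda$, and $V_\sigma^\top\bar x_i$ equals $z$ or $z'$ according to $\sigma_i$. Apply Lemma B.2 with $D=N=n$.

**Upper bound.** Start with $V_0=0$. Let $V_i$ be the Frobenius projection of $V_{i-1}$ onto the closure of the convex set
$$\{V:\ \|V\|_F\le\Lambda,\ Y(V^\top x_i)=y_i\}.$$
Every such set contains the target matrix. The Pythagorean inequality for projections therefore gives $\sum_i\Delta_i^2\le\Lambda^2$, where $\Delta_i=\|V_i-V_{i-1}\|_F$.

For every $\eta>0$, the ball of radius $\Lambda$ contains a point with label vector $y_i$ within distance $\Delta_i+\eta$ of $V_{i-1}^\top x_i$. Divide the segment between these points into pieces of length at most $\rho=\Lambda/\sqrt n$, and let $\eta\to0$. This yields
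$$L_H\big(Y(V_{i-1}^\top x_i),y_i\big)\le(1+\Delta_i/\rho)\,\omega_\Lambda(\rho).$$
By Cauchy–Schwarz, the average of the right side over $i$ is at most $2\omega_\Lambda(\rho)$. The learner outputs a uniformly chosen matrix among $V_0,\dots,V_{n-1}$. □

### D.2. A Common Lower-Bound Construction

Let $a_1,\dots,a_c\in\mathbb R^r$, $\rho>0$ and $m<d$. Draw hidden vectors $\theta_1,\dots,\theta_m$ independently and uniformly from the unit sphere of $\mathbb R^r$. To generate an example, draw $s$ uniformly from $[-1,1]$ and $l$ uniformly from $[m]$, and set
$$x=\frac{se_0+e_l}{\sqrt2},\qquad y_j=\operatorname{sgn}\big(s+\rho\langle a_j,\theta_l\rangle-t_j\big).\tag{5}$$
Given a reflection $\Sigma$ of $\mathbb R^r$ and a set $S\subseteq[c]$, let $\pi_S(\theta)$ be the probability over $s$ that replacing $\theta$ by $\Sigma\theta$ changes some label in $S$.

**Lemma D.1.** *Every predictor of label $j$ that reads only the training labels in $S$ has expected error at least*
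$$\tfrac12\,\mathbb E_\theta\big[\pi_{\{j\}}(\theta)\,(1-n\pi_S(\theta)/m)\big].$$

*Proof.* Let $l$ be the index of the test example. Let $\mathcal A$ be the event that replacing $\theta_l$ by $\Sigma\theta_l$ changes label $j$ of the test example and changes no training label in $S$.

The replacement is a measure-preserving involution that maps $\mathcal A$ to itself. On $\mathcal A$ it preserves the prediction and reverses the true label. The error is therefore at least $\Pr[\mathcal A]/2$.

Given $l$ and $\theta_l$, each training example has a changed label in $S$ with probability $\pi_S/m$, independently of the test example. A union bound completes the proof. □

For an order-$k$ learner, we apply the lemma conditionally on its internal randomness, with $S=S_j$.

### D.3. Proof of Theorem 4.2

It suffices to prove the lower bound in the realizable setting and the upper bound in the agnostic setting.

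**Step 1: the first two lower-bound terms.** The matrices with equal columns form the quadratic class with $A=(1,\dots,1)$. The segment ending at $1/2$ with length $\rho'=\min\{1,\Lambda/(2\sqrt n)\}$ changes $\lceil c\rho'\rceil$ labels. Theorem 4.1 gives $\mathcal E_n^{(k)}(\Lambda)\ge\frac18\max\{1/c,\rho'\}$.

**Step 2: the third lower-bound term.** Use (5) with $r=1$, all $a_j=1$, $\Sigma\theta=-\theta$, and
$$\rho=\min\Big\{\frac12,\ \frac13\Big(\frac{\Lambda^2}{kn}\Big)^{1/3}\Big\},\qquad m=\lceil2n\min\{1,k\rho\}\rceil\le2n .$$
The labels are realized by equal columns $w=\sqrt2(e_0+\rho\sum_l\theta_le_l)$. Since $\Lambda\ge2$, we have $m\rho^2\le2\Lambda^2/27+1/4\le\Lambda^2/4$. Hence $\|w\|^2=2+2m\rho^2\le\Lambda^2$.

Here $\pi_{\{j\}}=\rho$ and $\pi_{S_j}\le\min\{1,k\rho\}$. Lemma D.1 gives error at least $\rho/4$ on every label.

**Step 3: blocks for the upper bound.** If $\alpha(W)\le\Lambda$, then $\|w_j-\bar w\|\le1/c$ for all $j$. Replacing every column by $\bar w$ changes at most three labels at any instance. At an additive cost of $3/c$, it therefore suffices to compete with equal columns $w$, where $\|w\|\le\Lambda$.

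Split $[c]$ into its residue classes modulo $q=\lceil c/k\rceil$. Each block has at most $k$ labels, and its thresholds are $\tau=q/c\le2/k$ apart. For a block $b$, define
$$L_b(u,y)=\tau\sum_{j\in b}\mathbf 1[\operatorname{sgn}(u-t_j)\ne y_j].$$
The Hamming loss is the average of the $q$ block losses. Counting the thresholds between $u$ and $u'$ gives
$$|L_b(u,y)-L_b(u',y)|\le|u-u'|+\tau,\qquad\frac1q\sum_b|L_b(u,y)-L_b(u',y)|\le|u-u'|+\frac1c .\tag{6}$$

**Step 4: smoothing.** Append a coordinate to the instances so that $\|x\|=1$. For a standard normal $\xi$, let $L_b^\sigma(u,y)=\mathbb E\,L_b(u+\sigma\xi,y)$. Set
$$\rho=\frac1c+\Big(\frac{\Lambda^2}{kn}\Big)^{1/3},\qquad\rho_\nu=2^\nu\rho,\qquad\lambda_\nu=2^{-3\nu/2},$$
and let $T\ge0$ be the least integer with $\rho_T\ge\tau$.

For $0\le\nu<T$, put $\varphi_{b,\nu}=L_b-L_b^{\sqrt3\rho_\nu}$. By (6),
$$|\varphi_{b,\nu}|\le3\tau,\qquad\frac1q\sum_b|\varphi_{b,\nu}|\le3\rho_\nu .\tag{7}$$

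Regard all these as functions of a weight vector and an example, through $u=\langle w,x\rangle$. Let $Q_{w,\nu}=\mathcal N(w,\rho_\nu^2I)$. Its divergence from $Q_{0,\nu}$ is at most $\Lambda^2/(2\rho_\nu^2)$. Because Gaussian variances add,
$$L_b^\rho(w)=L_b^{\rho_T}(w)+\sum_{\nu<T}Q_{w,\nu}\varphi_{b,\nu}.\tag{8}$$

The derivative of $L_b^{\rho_T}$ in $u$ is bounded by a Riemann sum, with spacing $\tau$, of the density of $\mathcal N(0,\rho_T^2)$. Such a sum is at most $1+\tau/(\sqrt{2\pi}\rho_T)\le2$. Symmetrization and scalar contraction give
$$\mathbb E\sup_{\|w\|\le\Lambda}(P-P_n)L_b^{\rho_T}(w)\le4\Lambda/\sqrt n .\tag{9}$$

**Step 5: the learner.** For each block, choose $\hat w_b$ with $\|\hat w_b\|\le\Lambda$ to minimize
$$P_nL_b^\rho(w)+\sum_{\nu<T}\lambda_\nu P_nQ_{w,\nu}|\varphi_{b,\nu}| .$$
For $j\in b$, predict $\operatorname{sgn}(\langle\hat w_b,x\rangle+\rho\xi-t_j)$. This learner has order $k$.

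By (7)–(9) and Lemma B.1, every fixed $w$ with $\|w\|\le\Lambda$ satisfies
$$\mathbb E\,PL_b^\rho(\hat w_b)\le PL_b^\rho(w)+\sum_{\nu<T}\lambda_\nu PQ_{w,\nu}|\varphi_{b,\nu}|+\frac{4\Lambda}{\sqrt n}+\sum_{\nu<T}\frac{6\tau\Lambda^2}{\lambda_\nu\rho_\nu^2n}.$$
Average over the blocks, using (6) and (7). The excess risk over $w$ is at most
$$2\rho+\frac{4\Lambda}{\sqrt n}+\Big(3\rho+\frac{12\Lambda^2}{kn\rho^2}\Big)\sum_{\nu\ge0}2^{-\nu/2}\le C\Big(\rho+\frac\Lambda{\sqrt n}\Big).$$
Together with the trivial bound $1$, this proves the theorem. □

### D.4. Proof of Theorem 4.4

**Step 1: the embedding.** Let $r=\lceil100k\log(2c)\rceil$. Independently draw $a_j\sim\mathcal N(0,I_r)$ and $t_j$ uniform on $[-\frac12,\frac12]$. Let $A$ have columns $(1,a_j)\in\mathbb R^{r+1}$.

The singular values of an $r\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt r$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $u=\sqrt r/4$ and a union bound over at most $c^k$ subsets. With probability at least $3/4$,
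$$\text{any $k$ of the $a_j$ form a matrix with singular values in }[\sqrt r/2,\ 2\sqrt r].\tag{10}$$

For fixed $z,z'$, a random label differs between them with probability at most
$$\mathbb E|\langle(1,a_j),z-z'\rangle|\le\|z-z'\| .$$
As subsets of the $(a,t)$-space, these events are symmetric differences of two halfspaces, so they form a class of VC dimension $v=O(r)$. By the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), with probability at least $1/2$ every event of such a class has empirical frequency at most twice its probability plus $Cv\log(2c)/c$.

We can therefore fix $A$ and $t$ satisfying (10) and
$$\omega_B(\rho)\le2\rho+Ck\log^2(2c)/c\qquad\text{for all }B,\rho .$$
Theorem 4.1 now gives the upper bound.

**Step 2: the hard distributions.** Use (5) with
$$\rho=\tfrac1{20}\min\{1,(\Lambda^2/n)^{1/3}\},\qquad m=\lceil64n\rho\rceil\le4n .$$
The labels are realized by the matrix $V$ with $V^\top e_0=\sqrt2(1,0)$ and $V^\top e_l=\sqrt2(0,\rho\theta_l)$, and with all other rows zero. Since $m\rho^2\le64n\rho^3+\rho^2\le\Lambda^2/4$, we have $\|V\|_F^2=2+2m\rho^2\le\Lambda^2$.

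**Step 3: the reflection.** Fix $j$ and $S\ni j$ with $|S|\le k$. Let $a$ be the component of $a_j$ orthogonal to $\{a_{j'}:j'\in S\setminus\{j\}\}$. By (10),
$$\sqrt r/2\le\|a\|\le\|a_j\|\le2\sqrt r .$$
Let $\Sigma$ be the reflection in $a^\perp$. It fixes the scores of the other labels in $S$, so $\pi_S=\pi_{\{j\}}=:\pi$.

Put $\xi=\langle a,\theta\rangle$, so that $1/4\le\mathbb E\xi^2\le4$. The reflection shifts score $j$ by $2\rho|\xi|$, and $s$ has density $1/2$. Hence $\pi\le\rho|\xi|$.

Equality holds whenever $\rho|\langle a_j,\theta\rangle|$ and $\rho|\langle a_j,\Sigma\theta\rangle|$ are both at most $1/2$. By Chebyshev's inequality, this condition fails with probability at most $32\rho^2$. Using (2) and Cauchy–Schwarz,
$$\mathbb E\pi\ge\rho\,(\mathbb E\xi^2)^{1/2}\big(3^{-1/2}-\sqrt{32}\,\rho\big)\ge\frac\rho8,\qquad\mathbb E\pi^2\le4\rho^2 .$$
By Lemma D.1, the error on every label is at least
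$$\frac12\Big(\frac\rho8-\frac{4n\rho^2}m\Big)\ge\frac\rho{32}=\frac1{640}\min\Big\{1,\Big(\frac{\Lambda^2}n\Big)^{1/3}\Big\}.\qquad\square$$
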